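\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,times,fullpage,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eqd}{\overset{\mathcal{D}}{=}}
\newcommand{\cd}{\overset{\mathcal{D}}{\to}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Multiplicative noise and the heaviest possible tails\\ in infinite-dimensional stochastic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplicative noise gives stochastic gradient descent (SGD) a power-law stationary distribution. In finite dimensions, the tail exponent can fall all the way to zero as the step size approaches the limit of stability. We show that this picture fails for models of infinite capacity. For minibatch SGD in regression with any continuous universal kernel, and any non-atomic input distribution with compact connected support, the Kesten exponent never lies strictly between zero and one. The step sizes that would produce such tails make the algorithm diverge instead, so the stability threshold of SGD is exactly its first-moment threshold. For smooth kernels, we prove that the bound is attained, apart from one explicit degenerate case. SGD remains stable strictly beyond the mean-square threshold, and its tail exponent moves continuously from two to one. At the critical step size the prediction error still has a limiting distribution, with the Cauchy exponent one. The results require no Gaussian model for the features.
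\end{abstract}

\section{Introduction}

With a constant step size, SGD is a Markov chain, and its stationary distribution describes how far the algorithm strays from an optimum. Hodgkinson and Mahoney \cite{hm} and G\"urb\"uzbalaban, \c{S}im\c{s}ekli and Zhu \cite{gsz} showed that this distribution can have a power-law tail even when the data are light-tailed. The cause is \emph{multiplicative noise}: each minibatch multiplies the current error by a random matrix, which occasionally expands it. By the theory of Kesten \cite{kesten,bdm}, the \emph{tail exponent} $\alpha$ is the order at which the moments of products of these matrices begin to grow exponentially.

Heavy tails are thought to help exploration, so it matters how heavy they can be made before the algorithm fails. In the finite-dimensional theory there is no positive lower limit. A stationary distribution exists while the top Lyapunov exponent is negative, and $\alpha$ can be arbitrarily small near that boundary. On a regression problem with twelve attributes, tuned to be nearly unstable, the exponent estimated in \cite{hm} is about $0.45$.

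Modern models have many directions of almost zero curvature. Kernel regression, which includes infinitely wide networks in the lazy regime \cite{jacot}, is the standard idealization. The general theorem of \cite{hm} is stated in Banach spaces, but it assumes contraction on average. In kernel regression, every product of SGD updates has norm at least one, so neither that theorem nor Kesten's applies. We show that the conclusions change as well.

\paragraph{Main Contributions.}
Let $\gamma_p$ be the largest step size at which the $p$th moment of the linear part of SGD does not grow exponentially; the model is set out in \S\ref{sec:model}. For every universal kernel, we prove that the stability threshold is $\gamma_1$, and that the regime of tail exponents below one disappears (Theorem~\ref{thm:floor} and Table~\ref{tab}). We also identify the tail exponent between $\gamma_2$ and $\gamma_1$, which gives a logarithmic form of Kesten's theorem without contraction. The mechanism is explained in \S\ref{sec:mech}: flat directions store each large fluctuation for long enough to trigger a larger one. For smooth kernels, we prove that $\gamma_2<\gamma_1$ outside one degenerate case, and that the tail exponent at $\gamma_1$ equals one (Theorem~\ref{thm:edge}). This value does not depend on the kernel, the inputs, or the batch size. Both theorems are stated in \S\ref{sec:main}, and their scope is discussed in \S\ref{sec:disc}.

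\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Step size} & \textbf{Finite dimensions (Kesten theory)} & \textbf{Universal kernels}\\
\hline
$\gamma<\gamma_2$ & finite variance & finite variance\\
$\gamma_2<\gamma\le\gamma_1$ & $1\le\alpha<2$ & $1\le\alpha<2$\\
$\gamma>\gamma_1$ & $0<\alpha<1$ while the Lyapunov exponent is negative & divergence\\
\hline
\end{tabular}
\caption{\label{tab}Long-run behaviour of the error of least-squares SGD.}
\end{table}

\paragraph{Related Work.}
Damek and Mentemeier \cite{dm} give precise tails for least-squares SGD in finite dimensions, assuming a negative Lyapunov exponent. For rotation-invariant inputs they single out the step size at which $\alpha=1$, and show that stable step sizes above it have $\alpha<1$. Stability has been characterized through Lyapunov exponents in finite dimensions \cite{ziyin}, and exact mean-square thresholds appear in \cite{mm,valeyre,wang}. The analysis of kernel SGD with large steps is also based on second moments \cite{db}. To our knowledge, neither the threshold for stability in distribution nor the tails near it had been determined for kernel SGD.

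Several ideas come from the study of disordered systems. For weakly coupled positive $2\times2$ random matrices, a change of behaviour at Kesten exponent one was found by Derrida and Hilhorst \cite{dh}; see \cite{ggg} for a rigorous treatment. The closest analogue of our result concerns directed polymers, whose critical moment exponent is bounded away from its trivial value and attains that bound at the phase transition; see Junk and Lacoin \cite{jl} and the work of Junk cited there. We borrow from this work the concatenation of rare bursts, and the plan of identifying a critical exponent through a lower bound and a continuity statement. Bounding fractional moments by cutting time in two is a method of Derrida, Giacomin, Lacoin and Toninelli \cite{dglt}, and a related criterion for ARCH($\infty$) processes is in \cite{drs}. Our differential inequality is of the type used by Aizenman and Newman \cite{an}. These models all have positive weights. SGD involves cancellations between non-commuting operators, and our lower bound comes from a different source, the universality of the kernel.

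\paragraph{Notation.}
We write $\|\cdot\|$ for Hilbert space and operator norms, $|\cdot|$ for the maximum norm on $\mathbb{R}^n$, and $\|\cdot\|_q$ for the $\ell^q$ norm of an array. Equality and convergence in distribution are $\eqd$ and $\cd$. Positive constants $c,C$ may change from line to line. They may depend on the model, the step size and fixed exponents, but not on times or levels. Proofs are in the appendices.

\section{Kernel SGD as a Markov chain}\label{sec:model}

The following assumptions hold throughout. The input space $\XX$ is a compact connected metric space, and the input distribution $\mu$ is non-atomic with full support. The kernel $k$ is continuous and positive semidefinite, with reproducing kernel Hilbert space $\HH$ and features $\phi_x=k(x,\cdot)$. It is \emph{universal} \cite{mxz}: $\HH$ is dense in $C(\XX)$, or equivalently,
\begin{equation}\label{eq:univ}
\int\phi_x\,\nu(\dd x)\ne0\quad\text{for every non-zero finite signed measure }\nu.
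\end{equation}
In particular, $\HH$ is infinite-dimensional and $k(x,x)>0$.

\begin{example}[Classical kernels]
The Gaussian, Laplace and Mat\'ern kernels, and the kernel $e^{\langle x,y\rangle}$, are universal on compact subsets of $\mathbb{R}^d$.
\end{example}
\begin{example}[Wide networks]
Consider a two-layer ReLU or $\tanh$ network with Gaussian weights and biases, with both layers trained. Its tangent kernel is universal on compact sets, because its neurons span a dense subspace of $C(\XX)$ \cite{leshno}.
\end{example}

At step $t$ we draw independent inputs $x_{t1},\dots,x_{tn}\sim\mu$, with labels $f^\ast(x_{ti})+\varepsilon_{ti}$. Here $f^\ast\in\HH$, and the $\varepsilon_{ti}$ are independent standard normal variables. Run SGD on the squared loss with step size $\gamma>0$, from any fixed $f_0\in\HH$. With $P_x=\phi_x\otimes\phi_x$, the error $W_t=f_t-f^\ast$ satisfies
\begin{equation}\label{eq:rec}
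W_t=A_tW_{t-1}+B_t,\qquad A_t=I-\frac\gamma n\sum_{i=1}^nP_{x_{ti}},\qquad B_t=\frac\gamma n\sum_{i=1}^n\varepsilon_{ti}\phi_{x_{ti}}.
\end{equation}
We study the prediction error $R_t=W_t(x_0)$ at an independent test point $x_0\sim\mu$. It also governs the stochastic gradients, since a fresh sample has gradient norm $|R_t-\varepsilon|\,k(x_0,x_0)^{1/2}$.

Let $\Sigma=\int P_x\,\mu(\dd x)$, with eigenvalues $\sigma_1\ge\sigma_2\ge\dots>0$ and eigenfunctions $\psi_j$ normalized in $L^2(\mu)$. Put $D=I-\gamma\Sigma$, $k_{\max}=\max_xk(x,x)$, and $\Pi_t=A_t\cdots A_1$, with $\Pi_0=I$. The moment growth rate and the \emph{Kesten exponent} are
\[
\Lambda_\gamma(p)=\lim_{t\to\infty}\frac1t\log\E\|\Pi_t\|^p,\qquad \alpha(\gamma)=\sup\{p\ge0:\Lambda_\gamma(p)\le0\}\in[0,\infty].
\]
The limit exists by submultiplicativity. It is non-negative because $\Pi_t-I$ has finite rank.

Our main tool is the response of noiseless SGD to one impulse. For $w\in\HH$, let $w_t=\Pi_tw$ and $r_{ti}=w_{t-1}(x_{ti})$, so that
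\begin{equation}\label{eq:imp}
w_t=w_{t-1}-\frac\gamma n\sum_{i=1}^nr_{ti}\phi_{x_{ti}}.
\end{equation}
We call $r_t=(r_{ti})_{i\le n}$ the \emph{residuals}. The map $X_T(w)=\max_{t\le T}|r_t|$ is a random seminorm on $\HH$. When no starting point is named, $w=\phi_{x_0}$, and we write
\[
X_T=X_T(\phi_{x_0}),\qquad X=\sup_TX_T,\qquad S_T=\sum_{t\le T}\sum_ir_{ti}^2,\qquad S=\|r\|_2^2.
\]

\begin{lemma}\label{lem:dual}
Almost surely on $\{S<\infty\}$, $w_t\to0$ weakly. If $S<\infty$ almost surely, then $R_t\cd R_\infty:=(\gamma/n)\sqrt S\,Z$, where $Z$ is an independent standard normal variable. If $S=\infty$ almost surely, then $|R_t|\to\infty$ in probability.
\end{lemma}

\begin{lemma}\label{lem:exp}
Let $p\in(0,\infty)$ and $\alpha=\alpha(\gamma)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\Lambda_\gamma(p)=0$ if and only if $p\le\alpha$. This holds whenever $\E X^p<\infty$.
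\item If $p\le\alpha$, then $\PP(X>u)\le Cu^{-p}$ for all $u>0$.
\item If $p>\alpha$, there are $K\in\mathbb{N}$ and $c>0$ such that $\PP(X_{Kj}>2^j)\ge c2^{-jp}$ for all $j\ge1$, at all step sizes near $\gamma$.
\item The function $\alpha$ is upper semicontinuous. For $p\ge1$, the set $\{\gamma:\alpha(\gamma)\ge p\}$ is an interval $(0,\gamma_p]$, with $2/k_{\max}\le\gamma_p\le2/\sigma_1$.
\end{enumerate}
\end{lemma}

We call $\gamma_1$ the \emph{first-moment threshold}, and $\gamma_2\le\gamma_1$ the \emph{mean-square threshold}.

\section{The effect of flat directions}\label{sec:mech}

We begin with a heuristic in the spirit of \cite{dh}, which is not used in the proofs. Suppose that one coordinate has curvature of order one and, in isolation, tail exponent $\alpha<2$. Add a second coordinate of small curvature $\epsilon$. A burst of size $U$ in the first coordinate displaces the second, which then adds about $\epsilon U$ to every residual for about $1/\epsilon$ steps. The largest amplification available in that time is about $\epsilon^{-1/\alpha}$. The next burst therefore has size $\epsilon^{1-1/\alpha}U$, and bursts escalate when $\alpha<1$.

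A general kernel admits no such separation of coordinates. We replace it with two statements about the summability of residuals. The first holds because later updates at other points cannot cancel an impulse with finite total weight.

\begin{lemma}\label{lem:notl1}
At every step size, $\|r\|_1=\infty$ almost surely.
\end{lemma}

The second holds because every residual is an opportunity for a burst. A trajectory that stays bounded cannot have had many opportunities.

\begin{lemma}\label{lem:lq}
Let $\alpha(\gamma)<q<\infty$. For $M>0$, let $\tau=\inf\{t:|r_t|>M\}$. Then, with $C$ independent of $M$,
\[
\E\sum_{t<\tau}|r_t/M|^q\le C\,\PP(X>M),\qquad\text{and}\qquad \PP(\|r\|_q>M)\le C\,\PP(X>M).
\]
\end{lemma}

If $\alpha<1$, we may take $q=1$. The two lemmas are then compatible only if the residuals are unbounded.

\section{Power laws and stability for general kernels}\label{sec:main}

Our main result needs only the assumptions of \S\ref{sec:model}.

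\begin{theorem}\label{thm:floor}
At every step size, $\alpha(\gamma)\in\{0\}\cup[1,\infty]$. Moreover:
\begin{enumerate}[leftmargin=*]
\item If $\gamma<\gamma_2$, then $R_t\cd R_\infty$ and $\E R_\infty^2<\infty$.
\item If $\gamma_2<\gamma\le\gamma_1$, then $R_t\cd R_\infty$ and $\alpha(\gamma)\in[1,2)$. Also $\PP(|R_\infty|>u)\le Cu^{-\alpha(\gamma)}$, and
\begin{equation}\label{eq:tail}
\lim_{u\to\infty}\frac{\log\PP(|R_\infty|>u)}{\log u}=-\alpha(\gamma).
\end{equation}
\item If $\gamma>\gamma_1$, then $|R_t|\to\infty$ in probability, and $\Lambda_\gamma(p)>0$ for every $p>0$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:floor} shows that $\alpha$ jumps to zero after $\gamma_1$. It leaves open the height of the jump, and whether the second regime occurs at all. We settle both questions for smooth problems. Call the problem \emph{smooth} if $\XX\subset\mathbb{R}^d$ is a convex body, $\mu$ has a density bounded away from zero, and $k$ is $C^\infty$ near $\XX\times\XX$.

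\begin{theorem}\label{thm:edge}
Suppose that the problem is smooth, and that $n\ge2$ or $x\mapsto k(x,x)$ is not constant. Then $\gamma_2<\gamma_1$. For every $\gamma\in[\gamma_2,\gamma_1]$, $R_t\cd R_\infty$ and \eqref{eq:tail} holds. On this interval $\alpha$ is continuous and non-increasing, with
\[
\alpha(\gamma_2)=2\qquad\text{and}\qquad\alpha(\gamma_1)=1.
\]
If instead $n=1$ and $k(x,x)$ is constant, then $\gamma_2=\gamma_1=2/k_{\max}$.
\end{theorem}

For example, with the Gaussian kernel and any batch size $n\ge2$, the tail exponents at most two that SGD can produce are exactly those in $[1,2]$.

Smoothness enters through the decay of the mean response $k_t(x,y)=\langle\phi_x,D^t\phi_y\rangle$. Put
\[
\kappa_t(p)=\sup_x\int|k_t(x,y)|^p\,\mu(\dd y).
\]
The following condition suffices to identify the critical exponent.
\begin{itemize}
\item[(D)] For every $p\in(1,2]$ there is $\eta>0$ such that $\kappa_t(p)=O(t^{-1-\eta})$, locally uniformly in $\gamma\in(0,2/\sigma_1)$.
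\end{itemize}

\begin{proposition}\label{prop}
Under (D), $\alpha$ is continuous wherever $1<\alpha\le2$. If also $\gamma_2<\gamma_1$, then $\alpha(\gamma_1)=1$.
\end{proposition}

\begin{lemma}\label{lem:D}
For smooth problems, $\kappa_t(p)=O(t^{-p+\epsilon})$ for all $p\in(1,2]$ and $\epsilon>0$, locally uniformly in $\gamma\in(0,2/\sigma_1)$. Thus (D) holds. It also holds for uniform inputs on the torus with the periodic Mat\'ern kernel $\sum_{l\in\mathbb{Z}^d}(1+\|l\|^2)^{-b}e^{2\pi \mathrm{i}\langle l,x-y\rangle}$, for every $b>d/2$.
\end{lemma}

\paragraph{The influence of regularization.}
An $L^2$ penalty $\lambda\in(0,1/\gamma)$ replaces $A_t$ by $A_t-\gamma\lambda I$, as in the ridge model of \cite{hm}. Let $\alpha_\lambda(\gamma)$ be the Kesten exponent of these operators. Regularization makes contraction possible again, but the gap reappears as the penalty is removed.

\begin{corollary}\label{cor}
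If $\gamma<\gamma_1$, then $\alpha_\lambda(\gamma)>1$ for all small $\lambda>0$. If $\gamma>\gamma_1$, then $\alpha_\lambda(\gamma)\to0$ as $\lambda\downarrow0$.
\end{corollary}

\section{Discussion}\label{sec:disc}

\paragraph{Notions of stability.}
Mean-square analysis gives an explicit step-size limit in many models. Under the hypotheses of Theorem~\ref{thm:edge}, that limit is always too small for stability in distribution. In finite dimensions, no fixed moment gives the correct limit in general, since the tail exponent can be arbitrarily small. For universal kernels the first moment always does.

\paragraph{Lazy training.}
It was proposed in \cite{hm} that tail exponents can reveal whether a network trains lazily. Theorem~\ref{thm:floor} suggests a test of this kind. Under our assumptions, a Kesten exponent in $(0,1)$ is incompatible with the unregularized infinite-width kernel model, whatever the step size.

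\paragraph{Remaining questions.}
We prove divergence in probability above $\gamma_1$, but not an almost sure exponential rate. We do not prove that $\alpha>1$ strictly below $\gamma_1$, or that the tail in \eqref{eq:tail} is regularly varying. For non-smooth kernels, Theorem~\ref{thm:floor} does not describe $R_t$ at the single step size $\gamma_2$, and we do not determine when $\gamma_2<\gamma_1$. The conclusion $\alpha(\gamma_1)=1$ for Mat\'ern kernels is conditional on that inequality.

\section{Conclusion}
In kernel regression, multiplicative noise can make the variance of SGD infinite, but it cannot sustain a Kesten exponent below one. The same fact fixes the stability threshold of the algorithm at its first-moment threshold. For non-degenerate smooth problems, SGD reaches that threshold with tail exponent exactly one.

\appendix

\section{Bursts in random linear recurrence relations}

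Let $\FF_t$ be generated by $x_0$ and the inputs of the first $t$ batches. We show here that bursts can be concatenated at constant cost, despite cancellations. The constants in this appendix are uniform for $\gamma$ in compact subsets of $(0,\infty)$.

\begin{lemma}\label{lem:glue}
There are $m\in\mathbb{N}$ and $C$ such that, for all $w\in\HH$, $T\ge1$ and $u,v>0$,
\[
\mu(|w|>u)\,\PP(X_T>v)\le C\,\PP\big(X_{T+m}(w)>uv/C\big).
\]
\end{lemma}
\begin{proof}
Take independent $z_0,\dots,z_n\sim\mu$, and let $A^{(j)}$ be the update operator of the batch that omits $z_j$. Each $A^{(j)}$ has the law of $A_1$, and
\[
\gamma P_{z_0}=I+nA^{(0)}-\sum_{j=0}^nA^{(j)}.
\]
Multiply $m$ independent copies of this identity. For independent $y_1,\dots,y_m\sim\mu$, this writes $P_{y_m}\cdots P_{y_1}$ as a fixed linear combination of operators, each distributed as $\Pi_j$ for some $j\le m$. Let $X'_T(\cdot)$ be an independent copy of the seminorm $X_T(\cdot)$. Then $X'_T(\Pi_jw)$ is stochastically dominated by $X_{T+m}(w)$. The triangle inequality and a union bound give
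\begin{equation}\label{eq:union}
\PP\big(X'_T(P_{y_m}\cdots P_{y_1}w)>M\big)\le C\,\PP\big(X_{T+m}(w)>M/C\big),\qquad M>0.
\end{equation}
On the other hand,
\[
P_{y_m}\cdots P_{y_1}w=w(y_1)\,k(y_1,y_2)\cdots k(y_{m-1},y_m)\,\phi_{y_m}.
\]
Choose $\epsilon$ so that $k\ge c$ on pairs within distance $3\epsilon$. By compactness and connectedness, there is $m\ge2$ such that any two points are the ends of a chain of $m$ points with steps shorter than $\epsilon$. The $\mu$-measures of balls of radius $\epsilon$ are bounded below. Hence, given any $y_1$ and $y_m$, the product of kernel values is at least $c$ with probability at least $c$. At $M=cuv$, the left side of \eqref{eq:union} is therefore at least $c\,\mu(|w|>u)\PP(X_T>v)$.
\end{proof}

\begin{lemma}\label{lem:super}
There is $C_0\ge1$ such that, for all $T,T'\ge1$ and $u,v>0$,
\[
\PP(X_T>u)\,\PP(X_{T'}>v)\le C_0\,\PP(X_{T+T'+m}>uv/C_0).
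\]
\end{lemma}
\begin{proof}
Call a batch \emph{separated} if its points have pairwise distances at least $\delta$. Since $\mu$ is non-atomic and $\XX$ is compact, balls of radius $\delta$ have uniformly small measure as $\delta\to0$. Fix $\delta$ so that, given any first point, a batch is separated with probability at least $1/2$.

For a separated batch $(x_i)$ and $a\in\mathbb{R}^n\setminus\{0\}$, the continuous function $g=(\gamma/n)\sum_ia_i\phi_{x_i}$ is non-zero by \eqref{eq:univ}. Compactness and full support give $\|g\|_{L^2(\mu)}\ge c|a|$, while $\sup|g|\le C|a|$. Thus there is $c_1>0$ such that
\begin{equation}\label{eq:spread}
\mu(|g|\ge2c_1|a|)\ge2c_1.
\end{equation}
Define the stopping times $\tau=\inf\{t:|r_t|>u\}$ and $\rho=\inf\{t\ge0:\mu(|w_t|>c_1u)\ge c_1\}$. If $\tau=t$ and batch $t$ is separated, then \eqref{eq:spread} applies to $w_{t-1}-w_t$, so $\rho\le t$. On $\{\tau\ge t\}$,
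\[
\PP(\tau=t,\text{ batch $t$ separated}\mid\FF_{t-1})\ge\tfrac12\mu(|w_{t-1}|>u)\ge\tfrac1{2n}\PP(\tau=t\mid\FF_{t-1}).
\]
Summing over $t\le T$ gives $\PP(\rho\le T)\ge\PP(X_T>u)/(2n)$. Now apply the strong Markov property at $\rho$, and Lemma~\ref{lem:glue} with $w=w_\rho$ at level $c_1u$.
\end{proof}

\section{Proofs}

We use two classical martingale results. L\'evy's extension of the Borel--Cantelli lemma \cite[\S12.15]{williams} states that, for events $E_t\in\FF_t$, almost surely only finitely many occur if and only if $\sum_t\PP(E_t\mid\FF_{t-1})<\infty$. The von Bahr--Esseen inequality \cite{vbe} states that $\E|\sum_td_t|^p\le2\sum_t\E|d_t|^p$ for real martingale differences $d_t$ and $1\le p\le2$.

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Expanding the square in \eqref{eq:imp} gives
\begin{equation}\label{eq:energy}
\|w_t\|^2=\|w_{t-1}\|^2-\frac{2\gamma}n\sum_ir_{ti}^2+\frac{\gamma^2}{n^2}\Big\|\sum_ir_{ti}\phi_{x_{ti}}\Big\|^2,\qquad\text{so}\qquad\|w_t\|^2\le C(1+S_t).
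\end{equation}
On $\{S<\infty\}$, the sequence $w_t$ is therefore bounded, and $r_{t1}\to0$. By L\'evy's lemma, $\sum_t\mu(|w_t|>\epsilon)<\infty$ for every rational $\epsilon>0$, so $w_t\to0$ in $\mu$-measure. Weak convergence in $\HH$ implies pointwise convergence. Every weak limit point is thus a continuous function vanishing $\mu$-almost everywhere, and so is zero.

Next, unroll \eqref{eq:rec}, use that each $A_s$ is self-adjoint, and reverse the order of the first $t$ batches. This gives
\[
R_t\eqd\langle w_t,W_0\rangle+\frac\gamma n\sum_{s\le t}\sum_i\varepsilon_{si}r_{si}\eqd\langle w_t,W_0\rangle+\frac\gamma n\sqrt{S_t}\,Z.
\]
If $S<\infty$ almost surely, the right side converges almost surely to $R_\infty$. If $S=\infty$ almost surely, then $\PP(|R_t|\le M)\le\E\min(1,CM/\sqrt{S_t})\to0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
For $T>m$, put $F_T(u)=C_0^{-1}\PP(X_{T-m}>C_0u)$. Lemma~\ref{lem:super} says that $F_{T+T'}(uv)\ge F_T(u)F_{T'}(v)$. Define
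\[
\beta=\inf_{T>m,\ u>1}\frac{-\log F_T(u)}{\log u}\in[0,\infty].
\]
We first prove (b) and (c) with $\beta$ in place of $\alpha$. If $p\le\beta$, then $F_T(u)\le u^{-p}$ for $u>1$, and $T\to\infty$ gives (b). If $p>\beta$, then $F_{T_0}(u_0)>u_0^{-p}$ for some $T_0$ and $u_0>1$. Since $X_T$ is continuous in $\gamma$, this persists at nearby step sizes by Fatou's lemma. Then $F_{iT_0}(u_0^i)\ge u_0^{-ip}$ for all $i$, and $i=\lceil j\log2/\log u_0\rceil$ gives (c).

We have $X_T\le C\max_{t\le T}\|\Pi_t\|$. Hence (c) implies that
\begin{equation}\label{eq:growth}
\Lambda_{\gamma'}(p')\ge(p'-p)K^{-1}\log2\qquad\text{for $p'>p$ and $\gamma'$ near $\gamma$.}
\end{equation}
Conversely, suppose that $\E X^p<\infty$, as is the case for $p<\beta$. Expanding by the first and last non-identity factors,
\[
\Pi_t=I+\sum_{u\le t}(A_u-I)+\sum_{u<v\le t}(A_v-I)A_{v-1}\cdots A_{u+1}(A_u-I).
\]
A term of the last sum has norm at most $C\sum_{i,j}|\langle\phi_{x_{vi}},A_{v-1}\cdots A_{u+1}\phi_{x_{uj}}\rangle|$. Each inner product has the law of $r_{v-u,1}$. Thus $\E\|\Pi_t\|^p$ grows at most polynomially, and $\Lambda_\gamma(p)=0$. Since $1\le\|\Pi_t\|\le C^t$, $\Lambda_\gamma$ is continuous in $p$. It follows that $\beta=\alpha$, which proves (a)--(c). Upper semicontinuity follows from \eqref{eq:growth}.

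Finally, let $\gamma=\theta\gamma'$ with $0<\theta<1$. With independent Bernoulli($\theta$) variables $\xi_t$, put
\begin{equation}\label{eq:thin}
\tilde A_t=I+\xi_t\big(A_t(\gamma')-I\big),\qquad\tilde\Pi_t=\tilde A_t\cdots\tilde A_1.
\end{equation}
Averaging $\tilde\Pi_t$ over the $\xi_s$ gives $\Pi_t(\gamma)$. For $p\ge1$, Jensen's inequality yields
\[
\E\|\Pi_t(\gamma)\|^p\le\E\|\tilde\Pi_t\|^p\le\max_{s\le t}\E\|\Pi_s(\gamma')\|^p.
\]
So $\{\alpha\ge p\}$ is an interval, closed in $(0,\infty)$ by upper semicontinuity. It contains $(0,2/k_{\max}]$, where $\|A_t\|=1$. It lies in $(0,2/\sigma_1]$, because $\|D\|^t\le\E\|\Pi_t\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:notl1}]
On $\{\|r\|_1<\infty\}$, the signed measure $\nu=\delta_{x_0}-(\gamma/n)\sum_{t,i}r_{ti}\delta_{x_{ti}}$ is finite. By \eqref{eq:imp}, $w_t\to\int\phi_x\,\nu(\dd x)$ in norm. On this event $S<\infty$, so the limit is zero by Lemma~\ref{lem:dual}. By \eqref{eq:univ}, $\nu=0$. But almost surely no $x_{ti}$ equals $x_0$, so $\nu(\{x_0\})=1$.
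\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lq}]
Fix $p\in(\alpha,q)$ and $j\ge1$. Apply Lemma~\ref{lem:glue} to $w_{t-1}$, with $u=M2^{-j}$ and $v=C2^j$. By Lemma~\ref{lem:exp}(c), there is an integer $K'$, independent of $j$ and $M$, such that on $\{\tau\ge t\}$,
\[
\mu(|w_{t-1}|>M2^{-j})\le C2^{jp}\,\PP(\tau<t+K'j\mid\FF_{t-1}).
\]
The conditional probability that $|r_t|>M2^{-j}$ is at most $n$ times the left side. Summing over $t$,
\[
\E\,\#\{t<\tau:|r_t|>M2^{-j}\}\le C2^{jp}\sum_{t\ge1}\PP(t\le\tau<t+K'j)\le Cj2^{jp}\,\PP(\tau<\infty).
\]
Before $\tau$ we have $|r_t|\le M$. Multiplying by $2^{-(j-1)q}$ and summing over $j$ proves the first claim. By Markov's inequality, it gives $\PP(\|r\|_q>M,\ \tau=\infty)\le C\PP(X>M)$. Adding $\PP(\tau<\infty)=\PP(X>M)$ proves the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
We begin with (3). If $\gamma>\gamma_1$, then $\alpha<1$. Lemma~\ref{lem:lq} with $q=1$ gives $\sum_{t<\tau}|r_t|<\infty$ almost surely. By Lemma~\ref{lem:notl1}, $\tau<\infty$ almost surely. As $M$ is arbitrary, $X=S=\infty$ almost surely. Lemma~\ref{lem:exp}(b) now forces $\alpha=0$, and Lemma~\ref{lem:dual} gives divergence. This also shows that $\alpha$ never lies in $(0,1)$.

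In case (2), $1\le\alpha<2$ by the definitions of $\gamma_1$ and $\gamma_2$. Lemma~\ref{lem:lq} with $q=2$ and Lemma~\ref{lem:exp}(b) give
\[
\PP(X>u)\le\PP(\sqrt S>u)\le C\PP(X>u)\le Cu^{-\alpha}.
\]
So $S<\infty$ and $R_t\cd R_\infty$. Conditioning on $Z$ gives the upper tail bound. Lemma~\ref{lem:exp}(c) gives $\PP(|R_\infty|>u)\ge cu^{-p}$ for $u\ge1$ and each $p>\alpha$. This proves \eqref{eq:tail}.

For (1), it suffices to show that $\E S<\infty$. Use \eqref{eq:thin} with $\gamma'=\gamma_2$, and write
\[
\tilde\Pi_t=\Pi_t+\sum_{u=1}^t\tilde A_t\cdots\tilde A_{u+1}(\tilde A_u-A_u)\Pi_{u-1},\qquad\tilde A_u-A_u=-(\xi_u-\theta)\frac{\gamma_2}n\sum_iP_{x_{ui}}.
\]
Term $u$ is centred in $\xi_u$, while $\Pi_t$ and the later terms do not involve $\xi_u$. The terms are therefore orthogonal. For fixed $g,w\in\HH$,
\[
\E\langle g,(\tilde A_u-A_u)w\rangle^2\ge c_2\int g^2w^2\,\dd\mu,\qquad c_2=\theta(1-\theta)\gamma_2^2/n.
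\]
For $0<s<1$, let $U(x,y)=\sum_{t\ge0}s^t\E\langle\phi_x,\Pi_t\phi_y\rangle^2$, and define $\tilde U$ likewise from $\tilde\Pi_t$. These kernels are non-negative and symmetric. They are bounded because $\Lambda_{\gamma_2}(2)=0$. View them as integral operators on $L^2(\mu)$. The last two displays give the pointwise inequality $\tilde U\ge U+c_2s\,\tilde UU$. Iterating, and using the spectral theorem and Jensen's inequality,
\[
\langle1,\tilde U1\rangle_\mu\ge(c_2s)^{2j-1}\langle1,U^{2j}1\rangle_\mu\ge(c_2s)^{2j-1}\langle1,U1\rangle_\mu^{2j}\qquad\text{for all }j\ge1.
\]
Hence $c_2s\langle1,U1\rangle_\mu\le1$. Letting $s\uparrow1$ gives $\E S\le n/c_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
With $\gamma'=\gamma/(1-\gamma\lambda)$, we have $A_t(\gamma)-\gamma\lambda I=(1-\gamma\lambda)A_t(\gamma')$. The regularized growth rate is therefore $\Lambda_{\gamma'}(p)+p\log(1-\gamma\lambda)$. It is continuous and convex in $p$, and vanishes at zero. If $\gamma<\gamma_1$, it is negative at $p=1$ for small $\lambda$. If $\gamma>\gamma_1$, then $\alpha(\gamma)=0$, and \eqref{eq:growth} makes it positive at any fixed $p>0$ for small $\lambda$.
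\end{proof}

To locate the critical exponent, we must show that stability with an exponent above one survives an increase in the step size. The next lemma provides this.

\begin{lemma}\label{lem:open}
Let $1<p\le2$, $p\le q<\infty$, and $1-p/q<\eta<1$. Suppose that $\kappa_t(p)=O(t^{-1-\eta})$, locally uniformly for step sizes in $(0,2/\sigma_1)$. If $\E\|r\|_q^p<\infty$ at $\gamma$, then $\E\|r\|_p^p<\infty$ at all step sizes in a neighbourhood of $\gamma$. In particular, $\gamma<\gamma_p$.
\end{lemma}
\begin{proof}
By dominated convergence, $\E|r_{t1}|\to0$. Also $\E[\psi_1(x_0)\psi_1(x_{t1})r_{t1}]=\sigma_1(1-\gamma\sigma_1)^{t-1}$. Hence $\gamma\sigma_1<2$. We work in a compact neighbourhood of $\gamma$ in $(0,2/\sigma_1)$, where $|k_j|\le k_{\max}$. Write $\kappa_j=\kappa_j(p)$.

The function $h_t(x,y)=\E|\langle\phi_x,\Pi_t\phi_y\rangle|^p$ is symmetric. Define measures $\nu_0^x=\delta_x$ and $\nu_u^x(\dd z)=h_{u-1}(x,z)\mu(\dd z)$ for $u\ge1$. Let $a_u(x)$ be the mass of $\nu_u^x$. By symmetry, for all $u\ge0$,
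\begin{equation}\label{eq:avg}
\int\nu_u^y(\dd z)\,\mu(\dd y)=a_u(z)\,\mu(\dd z).
\end{equation}
For $s\in[0,1]$, put
\[
G_T(s,x)=\sum_{t=0}^Ta_t(x)s^t,\qquad G_T(s)=\sup_xG_T(s,x),\qquad G(s)=\lim_{T\to\infty}G_T(s)\in[1,\infty].
\]
Since $\int a_t\,\dd\mu=\E|r_{t1}|^p$ for $t\ge1$, it suffices to prove that $G(1)<\infty$ near $\gamma$.

The expansion $\Pi_t=D^t+\sum_{u=1}^tD^{t-u}(A_u-D)\Pi_{u-1}$ is a martingale decomposition. For fixed $g,w$, we have $\E|\langle g,(A_u-D)w\rangle|^p\le(2\gamma)^p\int|gw|^p\,\dd\mu$. The von Bahr--Esseen inequality gives
\begin{equation}\label{eq:one}
\E|\langle g,\Pi_t\phi_y\rangle|^p\le C\sum_{u=0}^t\int|\langle g,D^{t-u}\phi_z\rangle|^p\,\nu_u^y(\dd z).
\end{equation}

\emph{Step 1: an upper bound on $G$ at $\gamma$.} Take $g=\phi_x$ in \eqref{eq:one}, average over $y$ using \eqref{eq:avg}, multiply by $s^{t+1}$, and sum over $t<T$. For any $J$,
\[
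G_T(s,x)\le1+C\sum_{j\ge0}\int|k_j(x,z)|^pG_T(s,z)\,\mu(\dd z)\le1+CJ\int G_T(s,z)\,\mu(\dd z)+CG_T(s)\sum_{j\ge J}\kappa_j.
\]
Choose $J$ so that the last term is at most $G_T(s)/2$. By H\"older's inequality,
\begin{equation}\label{eq:up}
G(s)\le C+C\,\E\sum_{t\ge1}|r_{t1}|^ps^t\le C+C(1-s)^{-(1-p/q)}\,\E\|r\|_q^p.
\end{equation}

\emph{Step 2: a differential inequality near $\gamma$.} For $0\le l\le t$, we have $\langle\phi_x,\Pi_t\phi_y\rangle\eqd\langle\Pi'_l\phi_x,\Pi_{t-l}\phi_y\rangle$, where $\Pi'$ is an independent copy. Apply \eqref{eq:one} to each factor in turn:
\[
h_t(x,y)\le C\sum_{v\le l}\ \sum_{u\le t-l}\iint|k_{t-u-v}(z,z')|^p\,\nu_v^x(\dd z)\,\nu_u^y(\dd z').
\]
Sum over the $t+1$ values of $l$. A pair $(u,v)$ with $j=t-u-v\ge0$ occurs $j+1$ times. Averaging over $y$ gives
\[
(t+1)a_{t+1}(x)\le C\sum_{u+v+j=t}(j+1)\iint|k_j(z,z')|^pa_u(z')\,\mu(\dd z')\,\nu_v^x(\dd z).
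\]
Multiply by $s^t$ and sum over $t<T$. Sum first over $u$, then integrate in $z'$, then sum over $v$. The result is
\[
\partial_sG_T(s,x)\le C\,G_T(s)^2\sum_{j\ge0}(j+1)\kappa_js^j.
\]
The right side does not depend on $x$, so it also bounds the derivative of the Lipschitz function $G_T(s)$ almost everywhere. Divide by $G_T(s)^2$, integrate from $s$ to $1$, and let $T\to\infty$:
\begin{equation}\label{eq:ric}
\frac1{G(1)}\ge\frac1{G(s)}-C\sum_{j\ge0}\kappa_j(1-s^{j+1})\ge\frac1{G(s)}-C_1(1-s)^\eta.
\end{equation}
Here $C_1$ is uniform over the neighbourhood.

\emph{Step 3: perturbation.} Since $1-p/q<\eta$, \eqref{eq:up} lets us fix $s<1$ for which the right side of \eqref{eq:ric} is positive at $\gamma$. By Lemma~\ref{lem:exp}(a), $\Lambda_\gamma(p)=0$. So for some $t_0$ we have $s^{t_0}\E\|\Pi_{t_0}\|^p<1/2$, at $\gamma$ and at nearby step sizes. By submultiplicativity, the series defining $G(s)$ converges uniformly in $x$ and in these step sizes. Each term is jointly continuous in $x$ and the step size, so $G(s)$ is continuous at $\gamma$. The right side of \eqref{eq:ric} therefore stays positive near $\gamma$, and $G(1)<\infty$ there. Lemma~\ref{lem:exp}(a) gives $\gamma<\gamma_p$.
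\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Let $1<\alpha(\gamma)\le2$. Fix $p_0\in(1,\alpha(\gamma))$, and take $\eta<1$ from (D) for $p_0$. Since $|k_t|\le k_{\max}$ for step sizes below $2/\sigma_1$, the same $\eta$ serves for all $p\in[p_0,2]$. Choose $p_0\le p<\alpha(\gamma)<q$ with $1-p/q<\eta$. Lemmas~\ref{lem:lq} and~\ref{lem:exp}(b) give $\E\|r\|_q^p<\infty$. By Lemma~\ref{lem:open},
\begin{equation}\label{eq:near}
\E\|r\|_p^p<\infty\quad\text{and}\quad\alpha\ge p\qquad\text{in a neighbourhood of }\gamma.
\end{equation}
As $p$ can be arbitrarily close to $\alpha(\gamma)$, $\alpha$ is lower semicontinuous at $\gamma$. It is upper semicontinuous by Lemma~\ref{lem:exp}(d).

If $\gamma_2<\gamma_1$, then $1\le\alpha(\gamma_1)<2$. By Theorem~\ref{thm:floor}, $\alpha$ is discontinuous at $\gamma_1$. Hence $\alpha(\gamma_1)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
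Assume first that $n\ge2$ or $k(x,x)$ is not constant. Let $\gamma=\gamma_2$, so that $\alpha\ge2$. We claim that $\alpha=2$. By Lemma~\ref{lem:D}, Lemma~\ref{lem:open} applies with $p=2$ and any $\eta<1$. Its conclusion $\gamma<\gamma_2$ is false, so
\begin{equation}\label{eq:inf}
\E\|r\|_q^2=\infty\qquad\text{for every }q\in[2,\infty).
\end{equation}
If $2<\alpha<\infty$, this contradicts Lemmas~\ref{lem:lq} and~\ref{lem:exp}(b).

Suppose that $\alpha=\infty$. We first show that $\gamma k_{\max}\le2$. Otherwise, pick $x$ with $\gamma k(x,x)>2$. When $x_0$ and all inputs equal $x$, the residuals $k(x,x)(1-\gamma k(x,x))^{t-1}$ are unbounded. By continuity and full support, $F_T(2)>0$ for some $T$, in the notation of the proof of Lemma~\ref{lem:exp}. This would give $\alpha=\beta<\infty$.

We now show that $\E S<\infty$, again contradicting \eqref{eq:inf}. If $n\ge2$, then \eqref{eq:energy} gives
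\[
\E\|w_t\|^2\le\E\|w_{t-1}\|^2-\gamma\Big(2-\frac{\gamma k_{\max}}n-\frac{n-1}n\gamma\sigma_1\Big)\E\int w_{t-1}^2\,\dd\mu.
\]
The bracket is positive, since $\sigma_1<\mathrm{tr}\,\Sigma\le k_{\max}$. Summing over $t$ gives $\E S<\infty$. If $n=1$, then
\[
\E\|w_t\|^2=\E\|w_{t-1}\|^2-\gamma\,\E\int\big(2-\gamma k(x,x)\big)w_{t-1}(x)^2\,\mu(\dd x).
\]
Call an open ball $V$ of radius $\epsilon$ \emph{good} if $\sum_t\E\int_Vw_t^2\,\dd\mu<\infty$. The weight $2-\gamma k(x,x)$ is non-negative and not identically zero, so a good ball exists for small $\epsilon$. Take $\epsilon$ small enough that also $k\ge c$ on pairs within distance $4\epsilon$. If $V$ is good and a ball $V'$ of radius $\epsilon$ meets $V$, then \eqref{eq:imp} gives
\[
\E\int_V(w_t-w_{t-1})^2\,\dd\mu\ge c\,\E\int_{V'}w_{t-1}^2\,\dd\mu,
\]
so $V'$ is good. By connectedness and compactness, finitely many good balls cover $\XX$. Thus $\E S<\infty$.

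We have proved that $\alpha(\gamma_2)=2$. Now \eqref{eq:near} applies at $\gamma_2$ for all $p<2$ close to $2$. It gives $\gamma_2<\gamma_1$. It also gives $\E S^{p/2}\le\E\|r\|_p^p<\infty$ at $\gamma_2$. With Lemmas~\ref{lem:dual} and~\ref{lem:exp}(c), this proves convergence and \eqref{eq:tail} at $\gamma_2$. Theorem~\ref{thm:floor} covers $(\gamma_2,\gamma_1]$.

Proposition~\ref{prop} gives $\alpha(\gamma_1)=1$, and continuity at the points of $[\gamma_2,\gamma_1]$ where $\alpha>1$. At points where $\alpha=1$, continuity within the interval follows from upper semicontinuity and $\alpha\ge1$. Monotonicity follows from Lemma~\ref{lem:exp}(d).

Finally, let $n=1$ and $k(x,x)\equiv k_{\max}$, and take $\gamma>2/k_{\max}$. By \eqref{eq:energy}, $\|w_t\|^2\ge k_{\max}$ for all $t$. Let $Q_j$ project onto the closed span of $\psi_{j+1},\psi_{j+2},\dots$ in $\HH$. Since $\{\phi_x\}$ is compact, $\epsilon_j=\sup_x\|Q_j\phi_x\|^2\to0$. As $\langle Q_jw,\Sigma w\rangle\ge0$,
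\[
\E[\|Q_jw_t\|^2\mid\FF_{t-1}]\le\|Q_jw_{t-1}\|^2+\gamma^2\epsilon_j\,\E[r_t^2\mid\FF_{t-1}].
\]
Let $\rho=\inf\{t:S_t>L\}$. By \eqref{eq:energy}, $S_{t\wedge\rho}\le C(1+L)$, so $\E\|Q_jw_{t\wedge\rho}\|^2\le C\epsilon_j(1+L)$. On $\{S\le L\}$, $w_t\to0$ weakly, so $\liminf_t\|Q_jw_t\|^2\ge k_{\max}$. Fatou's lemma and $j\to\infty$ give $\PP(S\le L)=0$. Thus $S=\infty$ almost surely for every $\gamma>2/k_{\max}$. The proof of Theorem~\ref{thm:floor} gives $S<\infty$ for every $\gamma<\gamma_1$ other than $\gamma_2$. Hence $\gamma_1\le2/k_{\max}\le\gamma_2\le\gamma_1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:D}]
Suppose that the problem is smooth. Piecewise Taylor expansion in one variable approximates $k$ uniformly within $O(j^{-N/d})$ by kernels of rank at most $j$, for every $N$. Hence $\sum_j\sigma_j^\epsilon<\infty$ for every $\epsilon>0$. Differentiating $\sigma_j\psi_j=\int k(\cdot,y)\psi_j(y)\mu(\dd y)$ gives $\|\psi_j\|_{C^N}\le C_N/\sigma_j$. For small $\epsilon$ and large $N$, the Gagliardo--Nirenberg inequality $\|f\|_\infty\le C\|f\|_{L^2}^{1-\epsilon}\|f\|_{C^N}^\epsilon$ then gives $\|\psi_j\|_\infty\le C\sigma_j^{-\epsilon}$. Therefore
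\[
\kappa_t(2)=\sup_x\sum_j\sigma_j^2(1-\gamma\sigma_j)^{2t}\psi_j(x)^2\le C\sup_{0<\sigma\le\sigma_1}\sigma^{2-3\epsilon}(1-\gamma\sigma)^{2t}\le Ct^{-2+3\epsilon}.
\]
The first claim follows from $\kappa_t(p)\le\kappa_t(2)^{p/2}$.

For the Mat\'ern kernel, $\sigma_1=1$ and $k_t$ is a convolution kernel. Put $L=t^{1/(2b)}$. Its Fourier coefficients are $t^{-1}\Phi_t(l/L)$, where
\[
\Phi_t=g\,(1-\gamma g/t)^t,\qquad g(\omega)=(L^{-2}+\|\omega\|^2)^{-b}\le t.
\]
Derivatives of $g$ of order $i$ are $O(g^{1+i/(2b)})$. For large $t$, each fixed derivative of $y\mapsto y(1-\gamma y/t)^t$ is $O(e^{-cy})$ on $[0,t]$. Both bounds are locally uniform in $\gamma\in(0,2)$. So $\Phi_t$ and its derivatives up to order $d$ are $O(\min(1,\|\omega\|^{-2b}))$, and are bounded in $L^2(\mathbb{R}^d)$. By Plancherel's theorem and the Cauchy--Schwarz inequality, the inverse Fourier transform of $\Phi_t$ is bounded in $L^1(\mathbb{R}^d)$. Poisson summation gives $\|k_t\|_{L^1}\le C/t$. Summing the coefficients gives $\|k_t\|_\infty\le CL^d/t$. Hence
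\[
\kappa_t(p)\le\|k_t\|_{L^1}\|k_t\|_\infty^{p-1}\le Ct^{-1-(p-1)(1-d/(2b))}.\qedhere
\]
\end{proof}

\end{document}
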